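# On the Sample Complexity of Multiclass and Multi-label Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting $N$ multi-label voters can produce $2^{(1-o(1))N^2}$ different majority votes. We show that, in the worst case over the number of labels, these votes generalize like a class of only $N!$ classifiers, with a sharp leading constant. We also determine the order of their sample complexity for every number of labels or classes, and give a guarantee for the empirical $\mathcal C$-bound that depends neither on this number nor on the size of the margins.

## 1 Introduction

Many ensemble methods end with the same step: $N$ voters are given, and a sample is used to choose their weights. In binary classification, one can do so by minimizing the $\mathcal C$-bound [1, 2], a function of the first two moments of the margin. Laviolette et al. [3] carried this bound over to $Q$ classes and to $Q$ labels. The exact margin then contains a maximum, which is awkward to optimize, so they also proposed linear relaxations, the $\omega$-margins. We ask about the statistical cost of this maximum: *how many examples are needed before the exact margin can be trusted for all weightings at once?*

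The sign of a linear margin defines a class of VC dimension at most $N$. For the exact multi-label margin, the best earlier bound that we know is $O(N\min\{\log Q,N\})$. Its first term comes from Sauer's lemma, as in [4]. Daniely and Shalev-Shwartz [5] showed that a logarithm of the number of outputs is unavoidable for linear predictors with real features. Its second term counts the votes themselves. They correspond to threshold functions, of which there are $2^{(1-o(1))N^2}$ [6], and Elizalde and Woods [7] found the same quadratic exponent for graphical models. Margin bounds [8, 9] and PAC-Bayesian estimates of the moments [10] offer another route, but say nothing when the margins are small.

We prove that the largest possible VC dimension is $(1+o(1))N\log_2N$. Moreover, in the worst case over $Q$,
$$(1+o(1))\,\frac{N\ln N}{\ln\frac1{1-\epsilon}}$$
examples are necessary and sufficient for every vote without training error to have risk at most $\epsilon$. For a given number $Q$ of labels or classes, the order is $\frac N\epsilon\ln\min\{N,Q/\epsilon\}$. Even for binary votes, this caps at $\ln N$ the factor $\ln(1/\epsilon)$ of the classical bound, whose tightness for halfspaces on real inputs is studied in [11]. The upper bounds rest on an extension of Chow's theorem [12] to margins that contain a maximum.

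Section 2 recalls the setting. The upper bounds are in Section 3 and their tightness is established in Section 4. Section 5 considers other outputs and losses, and Section 6 concludes.

## 2 The Margins and the $\mathcal C$-Bound

Let $\mathcal H$ be a set of $N$ voters on an input space $X$. Their outputs lie in $\{1,\dots,Q\}$ in the multiclass setting and in $\{0,1\}^Q$ in the multi-label setting. A distribution $\rho$ on $\mathcal H$, seen as a vector of $\mathbb R^N$, defines the majority vote $B_\rho$. This vote picks the heaviest class, or the heavier value of each label.

**Definition 1 (the comparison vectors).** To an example $z=(x,y)$ we attach a set $A(z)\subset\mathbb Z^N$.

- In the multiclass setting, it has one vector for each class $c\ne y$, with entries $a^c_h=\mathbf I(h(x)=y)-\mathbf I(h(x)=c)$.
- In the multi-label setting, it has one vector for each label $i$, with $a^i_h=1$ if $h(x)_i=y_i$ and $a^i_h=-1$ otherwise.

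We write $g_\rho(z)=\min_{a\in A(z)}a\cdot\rho$.

The multiclass margin $M_\rho$ of [3] equals $g_\rho$. The multi-label margin of [3] is the minimum of $\frac12\sum_{i\in J}a^i\cdot\rho$ over nonempty sets $J$ of labels. It is positive exactly when $g_\rho$ is, and it then equals $g_\rho/2$. As in [3], ties count as errors, so in both settings the risk under a distribution $D$ is
$$\mathbf R_D(B_\rho)=\Pr_{z\sim D}\big(g_\rho(z)\le0\big).$$
If the margin has first moment $\mu_1>0$ and second moment $\mu_2$, the $\mathcal C$-bound states that $\mathbf R_D(B_\rho)\le\mathcal C_D(\rho)=1-\mu_1^2/\mu_2$. We write $\mathbf R_S$ and $\mathcal C_S$ for the same quantities on a sample $S\sim D^m$.

**Definition 2 (the dimension and the sample complexity).** The *error set* of $\rho$ on a sequence $(z_j)$ of examples is $\{j:g_\rho(z_j)\le0\}$. In each setting:

- $d(N,Q)$ is the largest length, over all choices of $X$ and $\mathcal H$, of a sequence on which every set of positions is an error set;
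- $m(N,Q,\epsilon,\delta)$ is the least $m$ such that, for all $X$, $\mathcal H$ and $D$, with probability at least $1-\delta$, every $\rho$ with $\mathbf R_S(B_\rho)=0$ has $\mathbf R_D(B_\rho)\le\epsilon$.

We put $\ell(\epsilon)=\ln\frac1{1-\epsilon}$, which lies in $[\epsilon,2\epsilon]$ when $\epsilon\le\frac12$. We will use the fact that a binomial variable of mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $\frac12$ [13].

## 3 Bounds That Do Not Depend on the Number of Labels

This section uses only one property of the comparison vectors: their entries lie in a fixed arithmetic progression with $s+1$ terms. We have $s=1$ for multi-label votes and $s=2$ for multiclass votes.

### 3.1 Counting the Error Sets

Chow [12] showed that a threshold function is determined by the number and the sum of its true points. In our setting an example offers many vectors. His argument survives if we sum the one on which the vote does worst, even though this choice depends on $\rho$.

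**Theorem 1 (the number of error sets).** *On every finite sequence of examples, there are at most $(sk+1)^N$ error sets of size $k$.*

*Proof.* For each error set $E$, fix a distribution $\rho$ that produces it. For $j\in E$, choose $a_j\in A(z_j)$ with $a_j\cdot\rho=g_\rho(z_j)$, and let $v(E)=\sum_{j\in E}a_j$. When $|E|=k$, each coordinate of $v(E)$ has at most $sk+1$ possible values. It therefore suffices to show that $v$ is injective.

Suppose that $v(E)=v(E')$, and let $a'_j$ be the vectors chosen for $E'$. Then
$$\sum_{j\in E}g_\rho(z_j)=v(E)\cdot\rho=\sum_{j\in E'}a'_j\cdot\rho\ \ge\ \sum_{j\in E'}g_\rho(z_j).$$
After cancelling the common terms, we obtain
$$0\ \ge\sum_{j\in E\setminus E'}g_\rho(z_j)\ \ge\sum_{j\in E'\setminus E}g_\rho(z_j).$$
Every term of the last sum is positive, so $E'\subseteq E$. By symmetry, $E=E'$. ∎

The count involves neither $Q$ nor the length of the sequence.

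### 3.2 A Generalization Bound for the $\mathcal C$-Bound

Bounds on the number of small sets are known in discrete geometry as shallow-cell bounds, and they are known to yield small nets and packings [14, 15]. We follow this idea, using the random extraction argument of Dudley [16]. Below, $C,C_1,C_2$ denote universal constants.

**Theorem 2 (the generalization bound).** *Let $\delta\in(0,1)$ and $\Lambda=N\ln(2sN)+\ln\frac1\delta$. For every $D$, with probability at least $1-\delta$ over $S\sim D^m$, every $\rho$ satisfies*
$$\mathbf R_D(B_\rho)\ \le\ \mathbf R_S(B_\rho)+C\left(\sqrt{\frac{\mathbf R_S(B_\rho)\,\Lambda}{m}}+\frac\Lambda m\right).\tag{1}$$

*Proof.* Fix examples $z_1,\dots,z_{2m}$. For $K=1,2,4,\dots$, let $\mathcal F_K$ be the family of error sets with size in $(K/2,K]$.

*Packing.* Suppose that $P\ge2$ members of $\mathcal F_K$ differ pairwise in at least $\Delta$ positions, where $0<\Delta\le2K$. Put $r=K/\Delta$ and $L=\ln P$. Keep each position independently with probability $p=\min\{1,2L/\Delta\}$.

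Two of the $P$ traces coincide with probability at most $\binom P2P^{-2}<\frac12$. Their total size exceeds $2PpK$ with probability at most $\frac12$. Hence some outcome has at least $P/2$ distinct traces of size at most $4pK\le8rL$. These traces are error sets on a subsequence, so Theorem 1 gives $P/2\le(8srL+1)^{N+1}$. Since $srL\ge\frac12\ln2$, it follows that
$$L\le2N\ln(16srL)\le2N\ln(64srN)+L/2,$$
where the second step uses $\ln\frac L{4N}\le\frac L{4N}$. Thus
$$\ln P\le4N\ln(64sNK/\Delta).\tag{2}$$

*Chaining.* Let $\sigma$ be uniform on $\{-1,1\}^m$, and let $T\subset\mathbb R^m$ be a finite set containing $0$, with Euclidean covering numbers $\mathcal N(T,\gamma)$. Dudley's inequality [17, Theorem 8.1.6] states that, with probability at least $1-2e^{-\lambda}$,
$$\max_{u\in T}\sigma\cdot u\le C_1\left(\int_0^{\operatorname{diam}T}\sqrt{\ln\mathcal N(T,\gamma)}\,d\gamma+\sqrt\lambda\,\operatorname{diam}T\right).$$
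Let $u_E(j)=\mathbf I(m+j\in E)-\mathbf I(j\in E)$ and $T=\{0\}\cup\{u_E:E\in\mathcal F_K\}$. Then $\operatorname{diam}T\le2\sqrt K$ and $\|u_E-u_{E'}\|^2\le2|E\triangle E'|$. By (2), for $\gamma\le2\sqrt K$,
$$\ln\mathcal N(T,\gamma)\le\ln2+4N\ln(128sNK/\gamma^2).$$
Integrating shows that, with probability at least $1-2e^{-\lambda}$,
$$\sigma\cdot u_E\le C_2\sqrt{|E|\,\big(N\ln(2sN)+\lambda\big)}\qquad\text{for all }E\in\mathcal F_K.\tag{3}$$

*The number of scales.* At most $2(s+1)^N$ of the families $\mathcal F_K$ are nonempty. To see this, list the nonempty ones in increasing order and keep every second one, so that $K_{l+1}\ge4K_l$. Take $E_l\in\mathcal F_{K_l}$, produced by $\rho_l$. Since $\sum_{i<l}|E_i|\le K_l/3<|E_l|$, some position lies in $E_l$ and in no earlier set. The example at this position has a comparison vector $a^{(l)}$ with $a^{(l)}\cdot\rho_l\le0$ and $a^{(l)}\cdot\rho_i>0$ for all $i<l$. The vectors $a^{(l)}$ are therefore distinct, and only $(s+1)^N$ vectors are available.

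Consequently, with $\lambda=\ln(8(s+1)^N/\delta)=O(\Lambda)$, inequality (3) holds for all error sets with probability at least $1-\delta/2$.

*Symmetrization.* Let $S$ and $S'$ be independent samples of size $m$, on which $\rho$ makes $k$ and $k'$ errors. Exchanging their $j$-th examples whenever $\sigma_j=-1$ preserves their law. So, with probability at least $1-\delta/2$, every $\rho$ satisfies $k'-k\le O(\sqrt{(k+k')\Lambda})$. This implies $k'\le F(k)$ for a function $F(k)=k+O(\sqrt{k\Lambda}+\Lambda)$.

If $S$ admits a $\rho$ with $m\mathbf R_D(B_\rho)>F(k)+1$, then this $\rho$ has $k'>F(k)$ with conditional probability at least $\frac12$. Such samples $S$ thus have probability at most $\delta$. ∎

The voters may also be selected from the data, as in boosting.

**Corollary 1 (the empirical $\mathcal C$-bound).** *Let $\pi$ be a prior on a countable set of multiclass or multi-label voters. With probability at least $1-\delta$, inequality (1) holds, with another universal constant, for every finitely supported $\rho$ and*
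$$\Lambda=\sum_{h:\,\rho(h)>0}\ln\frac2{\pi(h)}+\ln\frac1\delta .$$
*When the mean empirical margin is positive, $\mathbf R_S(B_\rho)$ may be replaced by $\mathcal C_S(\rho)$.*

*Proof.* Apply Theorem 2 to each nonempty finite support $T$ with confidence parameter $\delta\prod_{h\in T}(\pi(h)/2)$. These parameters sum to at most $(e^{1/2}-1)\delta<\delta$. The inequality of arithmetic and geometric means gives $|T|\ln|T|\le\sum_{h\in T}\ln\frac1{\pi(h)}$, so the term $|T|\ln(2s|T|)$ is at most $2\Lambda$. Finally, $\mathbf R_S(B_\rho)\le\mathcal C_S(\rho)$. ∎

Up to a constant factor, tuning the weights therefore costs no more than naming the voters.

## 4 Tightness in the Multi-label and Multiclass Settings

### 4.1 Grids of Majority Votes

Our lower bounds come from votes that store many symbols, each of which can be read separately.

**Definition 3 (the grid).** For $1\le b\le q$, an *$(n,q,b)$-grid* consists of distributions $\rho_t$, for $t\in\{0,\dots,q\}^n$, and of examples $z_{\alpha,U}$, for $1\le\alpha\le n$ and $U\subseteq\{1,\dots,q\}$ with $|U|\le b$. We require that $B_{\rho_t}$ err on $z_{\alpha,U}$ if and only if $t_\alpha\in U$.

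Each example will have its own input, so the voters' outputs on it can be prescribed freely.

**Lemma 1.** *Suppose that an $(n,q,b)$-grid exists.*

*(i) We have $d(N,Q)\ge n\lfloor\log_2(b+1)\rfloor$.*

*(ii) Let $q\ge2$, $0<\epsilon\le\frac12$ and $0<\eta\le\frac18$. Assume that $b$ divides $q$ and $b/q\ge2\epsilon$. There is a distribution $D$, under which some vote has risk zero, with the following property. If $m\le(1-5\eta)\,n\ln q/\ell(\epsilon)$, then with probability at least $1-2/(\eta^3\ln q)$, some $\rho_t$ has no training error and risk greater than $\epsilon$.*

*Proof.* (i) Let $l=\lfloor\log_2(b+1)\rfloor$, and let $U_i$ be the set of integers in $\{1,\dots,2^l-1\}$ whose $i$-th bit is $1$. The $nl$ examples $z_{\alpha,U_i}$ are shattered.

(ii) Put $p=\epsilon/(1-\eta)\le\frac47$. Then $\ell(p)\le1$ and $\ell(p)\le(1+3\eta)\ell(\epsilon)$. Split $\{1,\dots,q\}$ into $b$ equal groups. To draw from $D$, choose $\alpha$ uniformly. Then form $U$ by taking at most one element from each group, independently across groups, each element having probability $p$. This is possible because $p\le b/q$. The risk of $\rho_t$ is $p\,|\{\alpha:t_\alpha\ne0\}|/n$, which is zero for $t=0$.

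Let $m_\alpha$ be the number of training examples with index $\alpha$, and let $Z_\alpha$ be the number of symbols in $\{1,\dots,q\}$ that belong to none of their sets $U$. Put $\nu=\ln q/\ell(p)$. The binomial variable $m_\alpha$ has mean at most $(1-2\eta)\nu$, so Chebyshev's inequality gives
$$\Pr\big(m_\alpha>(1-\eta)\nu\big)\le\frac1{\eta^2\nu}\le\frac1{\eta^2\ln q}.$$

Now condition on a value $m_\alpha\le(1-\eta)\nu$. Then $\mathbf EZ_\alpha=q(1-p)^{m_\alpha}\ge q^\eta$. Two distinct symbols both avoid $U$ with probability at most $(1-p)^2$, so $\mathbf{Var}\,Z_\alpha\le\mathbf EZ_\alpha$. Hence $Z_\alpha=0$ has conditional probability at most $q^{-\eta}\le1/(\eta\ln q)$.

Altogether, $\Pr(Z_\alpha=0)\le2/(\eta^2\ln q)$. By Markov's inequality, with the stated probability, fewer than $\eta n$ indices have $Z_\alpha=0$. Set $t_\alpha=0$ for these indices, and let $t_\alpha$ be an unseen symbol for the others. Then $\rho_t$ has no training error, and its risk exceeds $(1-\eta)p=\epsilon$. ∎

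### 4.2 The Exact Constant for Multi-label Votes

The $N!$ orderings of the voters carry about $N\log_2N$ bits. The next construction makes nearly all of them readable.

**Lemma 2.** *For large $N$ and $Q\ge2^N$, there is a multi-label $(n,q,q)$-grid with $q\to\infty$ and*
$$n\ln q\ge N\ln N-O(N\ln\ln N).$$
*Each of its votes has a constant margin on the examples that it classifies correctly.*

*Proof.* Set $r=\lceil2\log_2N\rceil$, $N_0=N-r$, $\kappa=\lceil\ln N\rceil$, $L=\lceil N/\ln N\rceil$, and
$$n=\left\lfloor\frac{N_0-L}\kappa\right\rfloor,\qquad q+1=\left\lfloor\frac1{2N}\binom L\kappa\right\rfloor .$$
Then $n\kappa=N-O(N/\ln N)$. From $\binom L\kappa\ge(L/\kappa)^\kappa$ we get $\ln q\ge\kappa(\ln N-O(\ln\ln N))$. This proves the claimed estimate. We use $N_0$ *main* voters and $r$ *auxiliary* voters.

*Storing $t$.* Give each set $G$ of main voters an independent uniform color $\varphi(G)\in\{0,\dots,q\}$. A set with at most $N_0-L$ elements has at least $\binom L\kappa$ extensions by $\kappa$ new elements. The probability that some such set has no extension of some color is at most
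$$2^N(q+1)\exp\left(-\tbinom L\kappa/(q+1)\right)\le4^Ne^{-2N}<1 .$$
Fix a coloring for which this does not happen. For every $t$, we can then build a chain $\emptyset=G_0\subset G_1\subset\dots\subset G_n$ with $|G_\alpha|=\alpha\kappa$ and $\varphi(G_\alpha)=t_\alpha$ for $\alpha\ge1$.

Give the main voters the weights $2,4,\dots,2N_0$, in an order such that each $G_\alpha$ consists of the $\alpha\kappa$ heaviest. Give the auxiliary voters the fixed weights $1,2,4,\dots,2^{r-1}$. Call this weight vector $w_t$, and let $\rho_t$ be its normalization.

*Reading $t$.* Let $W=N_0(N_0+1)$ be the total main weight, and let $\theta_j$ be the sum of the $j$ largest main weights. Neither depends on $t$. The signed sums of the auxiliary weights give all odd integers of absolute value at most $2^r-1$, and $2^r-1\ge W+1$.

For a set $G$ of main voters, define $a^G\in\{-1,1\}^N$ as follows. It equals $-1$ on $G$ and $1$ on the other main voters, and its auxiliary signs contribute $2\theta_{|G|}-W-1$. Then
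$$a^G\cdot w_t=2\big(\theta_{|G|}-w_t(G)\big)-1 .$$
This equals $-1$ if $G$ consists of the $|G|$ heaviest main voters, and is at least $3$ otherwise. Also let $a^*$ equal $1$ on all main voters, with auxiliary signs that contribute $1-W$, so that $a^*\cdot w_t=1$.

The example $z_{\alpha,U}$ has one label with comparison vector $a^G$ for each $G$ such that $|G|=\alpha\kappa$ and $\varphi(G)\in U$. Its remaining labels, of which there is at least one, have comparison vector $a^*$. The minimum of $a\cdot w_t$ over its labels is $-1$ if $t_\alpha\in U$, and $1$ otherwise. ∎

**Theorem 3 (the multi-label sample complexity).** *Fix $\delta\in(0,1)$. In the multi-label setting, as $N\to\infty$, uniformly over $Q\ge2^N$ and $0<\epsilon\le\frac12$,*
$$d(N,Q)=N\log_2N+O(N\ln\ln N),\qquad m(N,Q,\epsilon,\delta)=(1+o(1))\frac{N\ln N}{\ell(\epsilon)} .$$
*Both upper bounds hold for every $Q$.*

*Proof.* The lower bounds follow from Lemmas 1 and 2, with $\eta$ fixed and arbitrarily small. If $d$ examples are shattered, Theorem 1 gives $2^d\le(d+1)^{N+1}$, which is the upper bound on $d(N,Q)$.

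For the last upper bound, fix $\eta>0$ and put
$$m=\left\lceil\frac{(1+\eta)N\ln N}{\ell(\epsilon)}\right\rceil,\quad L=\lceil\ln N\rceil,\quad M=(L+1)m,\quad K=\lfloor\epsilon Lm\rfloor,\quad\theta=m\,\ell(K/M).$$
Uniformly in $\epsilon$, we have $K=\Theta(N\ln^2N)$ and $K/M=(1-o(1))\epsilon$. Hence $\theta=(1+\eta+o(1))N\ln N$.

Draw $Lm$ further examples. If $S$ admits a vote with no training error and risk greater than $\epsilon$, this vote makes at least $K$ errors on them with probability at least $\frac12$.

By exchangeability, we may first draw all $M$ examples and then choose the $m$ training positions uniformly. These positions avoid a given error set of size $k\ge K$ with probability at most $(1-k/M)^m$. This is at most $e^{-\theta k/K}$, because $\ell$ is convex and $\ell(0)=0$. We also have $(k+1)^N\le(K+1)^Ne^{N(k-K)/K}$. By Theorem 1, once $\theta\ge N+1$, the failure probability is at most
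$$2\sum_{k\ge K}(k+1)^Ne^{-\theta k/K}\le2(K+1)^Ne^{-\theta}\sum_{i\ge0}e^{-i/K}\le2(K+1)^{N+1}e^{-\theta}.$$
The right-hand side is $e^{-(\eta+o(1))N\ln N}$, which tends to zero. ∎

To first order, this is the sample size that the union bound requires for $N!$ classifiers. The lower bound also applies to the $\mathcal C$-bound itself, since a constant positive margin gives $\mathcal C_S(\rho)=0$. For instance, with $(1-\eta)N\log_2N$ examples, it can happen with probability tending to one that some vote has empirical $\mathcal C$-bound zero and true risk above $\frac12$.

### 4.3 Any Number of Labels or Classes

With few labels, each symbol has to be read by a single comparison. We use a triangular family of Fourier characters, an idea borrowed from coin-weighing constructions [18, 19].

**Lemma 3.** *Let $q$ be a power of two with $64q^4\le N$. For some $n\ge N/32$, there exist a multi-label $(n,q,b)$-grid with $b$ labels for each $b\le q$, a multiclass $(n,q,1)$-grid with two classes, and a multiclass $(n,q,q)$-grid with $5q+1$ classes.*

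*Proof.* Let $r$ be the largest integer with $2^{r+3}\le N$, so that $2q^2\le2^{r/2}$. Index the coordinates of $t$ by the sets $\alpha\subseteq\{1,\dots,r\}$ with $|\alpha|\ge r/2$. There are $n\ge2^{r-1}\ge N/32$ of them. On $V=\{0,1\}^r$, let $\chi_\alpha(v)=(-1)^{\sum_{i\in\alpha}v_i}$.

Cut each of the sets $\{\chi_\alpha=1\}$ and $\{\chi_\alpha=-1\}$ into $q^2$ equal pieces, with membership depending only on the coordinates in $\alpha$. This is possible because $q^2$ divides $2^{|\alpha|-1}$. Partition $V$ into parts $V_{\alpha,1},\dots,V_{\alpha,q}$, where $V_{\alpha,u}$ receives $2u-1$ positive pieces and $2q-2u+1$ negative pieces. Each part has size $2^r/q$, and
$$\sum_{v\in V_{\alpha,u}}\chi_\alpha(v)=\frac{2^r}{q^2}(2u-q-1),\qquad\sum_{v\in V_{\alpha,u}}\chi_\beta(v)=0\quad\text{if }\beta\not\subseteq\alpha.\tag{4}$$

Let $\Gamma=2^{r+2}q^3$. We take the following voters, each with a score $f$ that may depend on $t$:

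- one voter for each $v\in V$, with $f(v)=q^22^{-r}\sum_{|\beta|\ge r/2}\Gamma^{|\beta|}t_\beta\chi_\beta(v)$;
- one voter $o_{j,u}$ for each $1\le j\le r$ and $1\le u\le q$, with $f(o_{j,u})=-\Gamma^ju^2$;
- one voter $e_\alpha$ for each index $\alpha$, with $f(e_\alpha)=\Gamma^{|\alpha|}\big(t_\alpha^2-(q+1)t_\alpha-\frac12\big)$;
- $2^r/q$ *blank* voters, with $f=0$.

There are at most $2^{r+2}\le N/2$ of them. Give them the weights $w=1+\tau f$, where $\tau>0$ is so small that $\tau\sum_h|f(h)|<1$ for every $t$. Any other voter has weight zero.

Let $T_\alpha$ consist of $e_\alpha$ and the blank voters, and let $W_{\alpha,u}=V_{\alpha,u}\cup\{o_{|\alpha|,u}\}$. For fixed $\alpha$, these $q+1$ sets are disjoint, and each has size $2^r/q+1$. By (4),
$$w(T_\alpha)-w(W_{\alpha,u})=\tau\,\Gamma^{|\alpha|}\Big((t_\alpha-u)^2-\tfrac12+\xi\Big),\tag{5}$$
where $\xi$ collects the terms with $\beta\subsetneq\alpha$ and satisfies $|\xi|\le2^rq^3/\Gamma=\frac14$. Thus (5) is negative if $t_\alpha=u$, and positive otherwise.

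*The multiclass $(n,q,q)$-grid.* On $z_{\alpha,U}$, the set $T_\alpha$ votes for the true class. For each $u\in U$, the set $W_{\alpha,u}$ votes for a wrong class of its own. Spread the remaining voters of positive weight over $4q$ further classes, with at most $2^r/q$ in each. By the choice of $\tau$, each further class is lighter than $T_\alpha$. So the vote errs exactly when $t_\alpha\in U$.

*The other grids.* Replace each voter by two copies of the same weight. A pair can contribute $2w$, $0$ or $-2w$ to a comparison, so twice (5) is given by a vector of signs that does not depend on $t$. Give $z_{\alpha,U}$ one such label for each $u\in U$, and let all voters be right on the remaining labels. When $b=1$, this is also a problem with two classes. ∎

A grid remains valid when we add classes that receive no votes, or labels on which all voters are right.

**Theorem 4 (the sample complexity for every $Q$).** *In both settings, for $N,Q\ge2$ and $0<\epsilon,\delta\le\frac12$, we have, with universal constants,*
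$$d(N,Q)=\Theta\big(N\ln\min\{N,Q\}\big),\qquad m(N,Q,\epsilon,\delta)=\Theta\left(\frac{N\ln\min\{N,Q/\epsilon\}+\ln(1/\delta)}\epsilon\right).$$

*Proof.* The upper bounds with $\ln N$ follow from Theorems 1 and 2. The other two are classical. An error set on $m\ge N$ examples is determined by the signs of at most $mQ$ linear forms, so Sauer's lemma bounds the number of error sets by $\Pi(m)=(emQ/N)^N$. This gives $d(N,Q)=O(N\ln Q)$. If also $m\ge8/\epsilon$, the probability that a vote of risk greater than $\epsilon$ has no training error is at most $2\,\Pi(2m)2^{-\epsilon m/2}$ [4]. This gives the bound with $\ln(Q/\epsilon)$.

For the lower bounds, first take a perfect voter and a voter of risk $3\epsilon/2$. The latter makes no training error with probability at least $e^{-3\epsilon m}$. Hence $m(N,Q,\epsilon,\delta)\ge\ln(1/\delta)/(3\epsilon)$ and $d(N,Q)\ge1$, which settles the case $N<64$.

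Let $N\ge64$. The bound on $d(N,Q)$ follows from Lemma 1(i) and the largest $(n,q,q)$-grid that Lemma 3 provides, since $q=1$ is always available.

For the sample complexity, let $q$ be the largest power of two such that
$$64q^4\le N\qquad\text{and}\qquad q\le\max\{(Q-1)/5,\ 1/(2\epsilon)\}.$$
Then $\ln\min\{N,Q/\epsilon\}=O(\ln(2q))$. Lemma 3 provides either an $(n,q,q)$-grid, or an $(n,q,1)$-grid with $1/q\ge2\epsilon$. If $\ln q>4\cdot8^3$, then Lemma 1(ii) with $\eta=\frac18$ gives the lower bound $\Omega(N\ln q/\epsilon)$.

Otherwise $q$ is bounded, and we only need $\Omega(N/\epsilon)$. Put mass $2\epsilon/n$ on each $z_{\alpha,\{1\}}$ and the remaining mass on an example with $U=\emptyset$. If $m\le n/(16\epsilon)$, Markov's inequality shows that, with probability at least $\frac34$, fewer than $n/2$ of the examples $z_{\alpha,\{1\}}$ are seen. The vote that errs exactly on the unseen ones has risk greater than $\epsilon$. ∎

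These lower bounds concern guarantees that hold for all weightings at once. A specially designed learner can do better, as the compression scheme of [5] shows.

## 5 Extending the Bound to Structured Outputs

Suppose now that the outputs are restricted to a set $\mathcal Y\subseteq\{0,1\}^Q$. The vote returns the element of $\mathcal Y$ nearest to $\mathbf E_{h\sim\rho}h(x)$ in Euclidean distance, and ties again count as errors.

**Corollary 2 (structured outputs).** *If adjacent vertices of the polytope $\operatorname{conv}\mathcal Y$ differ in at most $L$ coordinates, then Theorems 1 and 2 hold with $s=2L$.*

*Proof.* The vote maximizes $c\cdot(2\,\mathbf E_{h\sim\rho}h(x)-\mathbf 1)$ over $c\in\mathcal Y$. A vertex $y$ is the unique maximizer of a linear form exactly when it beats all its neighbors. We may thus take one comparison vector for each neighbor $c$ of $y$, with entries $(y-c)\cdot(2h(x)-\mathbf 1)\in\{-L,\dots,L\}$. ∎

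For label sets of fixed size and for spanning trees, $L=2$, so the complexity term remains $O(N\ln N)$. For an arbitrary $\mathcal Y$ it is $O(N\ln(NQ))$, whereas the usual term $N\ln|\mathcal Y|$ can be of order $NQ$.

The last result shows that the bound $O(N\ln N)$ needs both the discreteness of the voters and the exact-match loss used in [3].

**Proposition 1.** *Let the number of labels be unrestricted.*

*(i) With three voters taking values in $[0,1]^Q$, the dimension of the error sets is unbounded.*

*(ii) With $N\ge8$ voters taking values in $\{0,1\}^Q$, the events "at least half of the labels are wrong" can have VC dimension $\Omega(N^2)$.*

*Proof.* (i) Every vector of $[-1,1]^3$ is now a comparison vector. Take $\rho_t$ proportional to $(t^2+1,\,t+1,\,1)$ and $a^u$ proportional to $(1,\,-2u,\,u^2+2u-\frac32)$. Then $a^u\cdot\rho_t$ has the sign of $(t-u)^2-\frac12$. This gives a $(1,q,q)$-grid for every $q$.

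(ii) Let $n=\lfloor N/4\rfloor$. Take $n$ pairs of voters with weights $2t_\alpha$, for integers $0\le t_\alpha<2^{n-1}$, and $n$ pairs with weights $1,2,\dots,2^{n-1}$. For each $\alpha$ and each $0\le u<2^{n-1}$, a comparison can equal $\pm2(2t_\alpha-2u-1)$. So a label can be made wrong exactly when $t_\alpha>u$, or exactly when $t_\alpha\le u$.

Let $\phi(u)$ be the $i$-th bit of $u$. For $0\le u<2^{n-1}-1$, include a label of the first kind when $\phi(u+1)>\phi(u)$, and one of the second kind when $\phi(u+1)<\phi(u)$. The number of wrong labels is then $\phi(t_\alpha)$ plus a constant. Pad to $Q=2^{n+2}$ with labels that are always right or always wrong, so that this constant becomes $Q/2-1$. The resulting $n(n-1)$ examples, indexed by $(\alpha,i)$, are shattered. ∎

## 6 Conclusion and Outlooks

We have determined the statistical cost of the maximum in the multiclass and multi-label margins. It raises the dimension from order $N$ to order $N\ln\min\{N,Q\}$, and the worst multi-label case is $(1+o(1))N\log_2N$. A learning algorithm may therefore minimize the exact $\mathcal C$-bound, with any number of labels, and keep the guarantee of Corollary 1. Two questions remain: the leading constant for multiclass votes, and whether polynomially many labels suffice to reach the constant of Theorem 3.
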